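# Seek at Random and Ye Shall Find: Sampling Makes State Space Models with Search Universal, at Quadratic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

State Space Models (SSMs) have a fixed-size memory. Malach et al. (2025) proved that a read/write tape, offered as a tool, lets them length-generalize on every computable task. Their logical reasoning experiment uses a different tool: substring search over an append-only context. We ask what a fixed-size model can compute with this tool, given that it cannot remember a long search pattern. The answer depends on decoding. A deterministic model remains a finite automaton and fails on every long-form generation task, however many searches it makes. A model that samples can compute every computable function with zero error, and can be learned with length generalization. We also determine the cost. For every input distribution, $T$ searches extract only $O(\sqrt T)$ bits about the input, and this exponent is tight. For copying, adding or multiplying random $n$-digit numbers, $n^{2+\epsilon}$ searches suffice for any $\epsilon>0$, while each model needs $n^{2+c}$ searches for some $c>0$.

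## 1 Introduction

The cost of attention grows quadratically with sequence length. SSMs avoid this cost by compressing the past into a state of fixed size, which makes them unable even to copy a long string (Jelassi et al., 2024). Malach et al. (2025) extended this limitation to all long-form generation tasks, and showed that interactive tool-use removes it. The tool in their proof is the tape of a Turing machine.

For their Logical Graph experiment, they give the model a *search tool* instead. The model's thoughts are appended to its context, and the command $\texttt{find}(w)$ returns the lines that contain $w$. Similar tools serve as memory for language-model agents (Yang et al., 2026). Search looks at least as useful as a tape, since it reaches any line in one call. However, a tape remembers where its head is, while a search must be told what to look for. Once the context is large enough, the patterns that single out a line no longer fit in the model's state.

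This work asks whether search is still enough. For a deterministic model it is not. Such a model has only finitely many patterns, and the whole system collapses to a finite automaton. A model that samples can produce long patterns, but it produces them at random and forgets them as it writes them. Our main finding is that this suffices for universal computation, with no probability of error. The model learns what it has just searched for by observing which of its own earlier lines come back. For the same reason, it can check a line that it is in the middle of guessing.

Blind guessing might be expected to take exponential time. On random digit strings it does not: we simulate time $t$ and space $S$ with $tS^{1+\epsilon}$ searches. We then prove a square-root law, which bounds the information that any fixed-size model can extract by searching. Together these results show that the optimal exponent for long addition is exactly $2$, and that no single model attains it. A quadratic cost therefore returns when attention is replaced by search.

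### 1.1 Related Work

**Recurrent Models with Tools.** We use the framework of Malach et al. (2025), and our learning algorithm and its analysis are adapted from theirs. Zubić et al. (2026) study deterministic controllers, and show that finite-state tools with a bounded interface add no power while a tape gives Turing completeness. Search falls under neither case, and we show that it behaves like the first or the second depending on decoding. Our deterministic bound is a simple argument in the spirit of their product construction. The closest positive result is due to Wen et al. (2024): RNNs with $O(\log n)$ bits of state and regular-expression retrieval can solve all polynomial-time problems. Their state is large enough to hold an address. Ours has $O(1)$ bits and uses only literal patterns. Zhao et al. (2026) prove cost trade-offs for agents with random-access, sequential and stack memories.

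**Randomness in Finite Automata.** Two-way probabilistic automata recognize some non-regular languages (Freivalds, 1981), but only with positive error and superpolynomial time (Dwork & Stockmeyer, 1990). Set automata (Kutrib et al., 2014) write words and test them for membership in a stored set. Even nondeterministic set automata recognize only languages in NP (Rubtsov & Vyalyi, 2017). Computing by waiting for a suitable random event is familiar from population protocols (Angluin et al., 2006).

**String Reconstruction and Information Bounds.** We recover the input by extending a known piece one letter at a time, as in Skiena & Sundaram (1995). Determining a random string from its substrings of one fixed length requires that length to be about twice the logarithm of the string's length (Dyer et al., 1994). This would give cubic cost in our construction, so we adapt the length to the position. Our lower bound combines Maurey's sampling method (Pisier, 1981) with the mixture bound on mutual information (Yang & Barron, 1999). Related square-root rates appear in sequential prediction with linear classes (Rakhlin & Sridharan, 2015; see also Jia et al., 2025).

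## 2 Theory

We first recall the setting of Malach et al. (2025) and define the search tool within it. We then state our results.

**Definitions and Notation.** For a distribution $\mathcal P$, let $\mathrm{supp}_\alpha(\mathcal P)$ be the size of the smallest set of mass at least $\alpha$. A word *occurs* in another if it is a contiguous substring of it. For a nonempty word $z$, we write $z^-$ and ${}^-z$ for $z$ without its last and first letter, respectively. Information is measured in nats.

### 2.1 Tasks and Models

A task consists of a function $f$ on strings and finitely supported input distributions $\mathcal D_1,\mathcal D_2,\dots$. It is a **long-form generation task** with coverage $\alpha\in(0,1)$ if $\mathrm{supp}_\alpha(f(\mathcal D_n))$ increases to infinity.

A **generalized state space model** (GSSM) over a finite dictionary $\Sigma$ has a finite state set $\mathcal S$, an initial state, an update rule $u:\mathcal S\times\Sigma\to\mathcal S$ and an output rule $r:\mathcal S\to\Delta(\Sigma)$. In state $s$ it samples its next token from $r(s)$. Every token, whether read or generated, updates the state through $u$. The model is *deterministic* if every $r(s)$ is a point mass, as under greedy decoding. Throughout, $N=|\mathcal S|\ge2$.

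The model interleaves *thoughts*, *outputs* and *commands*. Its answer is the sequence of its output tokens. We write $\mathrm{err}_n(h)$ for the probability that $h$ fails to halt with answer $f(x)$ when $x\sim\mathcal D_n$.

### 2.2 The Search Tool

**Definition 2.1.** The **search tool** keeps a text, called the *log*, which initially consists of the input lines. Thought and output tokens are appended to the log as they are generated. The command $\texttt{find}(w)$ returns, in order, all lines of the log in which $w$ occurs. Commands and their results are not logged.

This is the search-based memory of Malach et al. (2025, Appendix D.1). As with `grep`, an unfinished last line is searched too. We call it the *open line*. Appendix A gives the full protocol. From now on, every GSSM has interactive access to this tool and to no other.

Our general negative results hold for any input format. For the positive results, fix an alphabet $\Gamma$ containing the digits $0,\dots,b-1$, where $b\ge2$. An input $x\in\Gamma^*$ is presented as the line $\langle x\rangle\mathtt{in}$, where $\langle$, $\rangle$ and $\mathtt{in}$ are fixed delimiter tokens outside $\Gamma$.

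### 2.3 Learning Algorithms and Length Generalization

A training distribution $\mathcal P_n$ produces an input $x\sim\mathcal D_n$ together with a trajectory whose answer is $f(x)$. A GSSM learning algorithm samples from $\mathcal P_1,\dots,\mathcal P_{n_0}$ and returns a GSSM $h$. It achieves **length generalization** if for all $\epsilon,\delta\in(0,1)$ there are a value of $n_0$ and a sample size such that, with probability at least $1-\delta$, we have $\mathrm{err}_n(h)\le\epsilon$ for all $n\ge n_0$.

### 2.4 Main Results

All proofs are in Appendix B.

**Deterministic GSSMs with Search Remain Finite Automata.** A deterministic model receives no information while writing a command. Its pattern is therefore fixed by the state in which the command begins.

**Theorem 2.1.** *A deterministic GSSM $h$ has at most $N^{N+1}$ possible answers, and its answer is a function of the state that some finite automaton reaches on the input. In particular, on every long-form generation task with coverage $\alpha$, we have $\mathrm{err}_n(h)\ge1-\alpha$ for all large $n$.*

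**Sampling GSSMs with Search are Universal.** Randomness removes this limitation without introducing errors.

**Theorem 2.2.**

1. *For every computable $f:\Gamma^*\to\Gamma^*$ there is a GSSM that, on every input $x$, halts with answer $f(x)$ with probability $1$. This remains true if each $r(s)$ is replaced by any distribution with the same support.*
2. *There is a GSSM learning algorithm such that every task with computable $f$ has training distributions on which the algorithm achieves length generalization.*

Rescaling by a positive temperature preserves supports. The model in part 1 is therefore exactly correct at every positive temperature, while at temperature zero no model solves any long-form generation task.

The construction has two main ingredients. First, the model stores a word by writing it an odd number of times. The parity of the number of returned lines then reveals whether a forgotten pattern occurs in the stored word. Second, the model copies a stored word by guessing it, and searches immediately before and after the last guessed symbol. If the word is a prefix of the open line afterwards but not before, the guess is exactly right. The line is still open, so the model can extend it by a letter of its choice. This is enough to do arithmetic on addresses.

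**$T$ Searches Extract at Most $O(\sqrt T)$ Bits.** The next result applies to every GSSM, whatever it writes in the log.

**Theorem 2.3.** *For every GSSM $h$ there are $C,c>0$ with the following property. Let $x\sim\mathcal D$ for any finitely supported $\mathcal D$, and let $T\ge1$ be an integer. Let $Y$ be the answer of $h$ if it halts within $T$ searches, and $\bot$ otherwise. Then*
$$I(x;Y)\le\min\left\{4N\ln N\cdot\sqrt T,\ \ C\,T^{1/(2+c)}\right\}.$$
*Moreover, for every $f$ and $\alpha$ with $\mathrm{supp}_\alpha(f(\mathcal D))\ge2$,*
$$\Pr[Y=f(x)]\le\alpha+\frac{C\,T^{1/(2+c)}+\ln2}{\ln\mathrm{supp}_\alpha(f(\mathcal D))}.$$

Counting the bits in the state would give only $I(x;Y)=O(T)$. The improvement comes from the fact that the model sees only an average over its random patterns. A single sample of about $\sqrt T$ patterns per state estimates all $T$ of these averages well enough to imitate the run. The proof works for any rule that decides from the pattern and the line whether the line is returned, including regular-expression search.

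**The Square-Root Law is Tight.** Fix a constant $K$. A *random digit string* of length $n$ has prescribed letters in at most $K$ positions, such as `+` and `=`, and independent uniform digits elsewhere.

**Theorem 2.4.** *Suppose a multitape Turing machine computes $f$ in time $t(n)$ and space $S(n)$, where $t(n)\ge S(n)\ge n$. For every $\epsilon>0$, the GSSM in Theorem 2.2(1) can be chosen so that, on a random digit string of length $n$, it generates at most $t(n)S(n)^{1+\epsilon}$ tokens with probability $1-o(1)$.*

Commands count as generated tokens, so this also bounds the number of searches. Randomness of the input is needed only for the cost bound. The model is correct on all inputs.

## 3 Applications

We apply these results to tasks from the experiments of Malach et al. (2025).

### 3.1 Arithmetic Tasks

**Corollary 3.1.** *Consider copying, adding or multiplying uniformly random $n$-digit numbers.*

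1. *For every $\epsilon>0$, some GSSM is correct on all inputs and makes at most $n^{2+\epsilon}$ searches with probability $1-o(1)$.*
2. *For every GSSM there is $c>0$ such that its probability of answering correctly within $n^{2+c}$ searches tends to $0$.*

No polynomial bound holds in the worst case, because repetitive inputs can be distinguished only by long patterns.

**Proposition 3.2.** *Suppose a GSSM copies each of the inputs $0^n$ and $0^{n+N!}$ within $T$ searches with probability at least $2/3$. Then $T\ge2^{\Omega(n)}$, where the constant depends on the model.*

### 3.2 Logical Graph

Here the input is a Boolean circuit, with one variable defined on each line, and the answer is the value of the output variable. We let variables be indexed by digit strings of any length, reserve the name `out` for the output variable, and wrap each line in the delimiters of Section 2.2.

**Corollary 3.3.** *No deterministic GSSM solves all Logical Graph instances. Some sampling GSSM solves all of them with zero error. On graphs with $n$ nodes and names of length $O(\log n)$, its expected number of searches is polynomial in $n$.*

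This is consistent with the extrapolation to 1,000 nodes reported by Malach et al., since a name for one of 1,000 nodes fits easily in the state. The corollary shows that deterministic search cannot stay correct at all sizes.

## 4 Conclusion and Discussion

The power of a tool can depend on how the model using it is decoded. With search over an append-only context, a fixed-size model is a finite automaton when it is deterministic, and is universal with zero error when it samples. Zero-error randomness can usually be removed by enumerating the random choices. Here the enumeration would need the memory that the randomness provides.

Our results concern a fixed model on growing inputs, so they apply once addresses outgrow the state. The constructions use the open line and give forbidden tokens probability exactly zero, and the learner is a table-based algorithm. Our costs count searches and generated tokens. A run that generates $T\ge n$ tokens may read up to $O(T^2)$ tokens of search results. We leave open the optimal number of tokens read, and the optimal dependence on $N$ in Theorem 2.3.

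For tool design, the results point to the value of a cursor. A tool that remembers a position can be used deterministically, and a tool that needs the address restated in every call forces a fixed-size model to guess it.

## References

- D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 2006.
- C. Dwork, L. Stockmeyer. A time complexity gap for two-way probabilistic finite-state automata. *SIAM J. Computing*, 1990.
- M. Dyer, A. Frieze, S. Suen. The probability of unique solutions of sequencing by hybridization. *J. Computational Biology*, 1994.
- R. Freivalds. Probabilistic two-way machines. *MFCS*, 1981.
- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.
- Z. Jia, Y. Polyanskiy, A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823, 2025.
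- M. Kutrib, A. Malcher, M. Wendlandt. Deterministic set automata. *DLT*, 2014.
- E. Malach, O. Saremi, S. Williamson, A. Bradley, A. Lotfi, E. Abbe, J. Susskind, E. Littwin. To infinity and beyond: Tool-use unlocks length generalization in state space models. arXiv:2510.14826, 2025.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- A. Rakhlin, K. Sridharan. Sequential probability assignment with binary alphabets and large classes of experts. arXiv preprint, 2015.
- A. Rubtsov, M. Vyalyi. On computational complexity of set automata. arXiv:1704.03730, 2017.
- A. Schönhage, V. Strassen. Schnelle Multiplikation großer Zahlen. *Computing*, 1971.
- S. Skiena, G. Sundaram. Reconstructing strings from substrings. *J. Computational Biology*, 1995.
- K. Wen, X. Dang, K. Lyu. RNNs are not Transformers (yet): The key bottleneck on in-context retrieval. arXiv:2402.18510, 2024.
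- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
- Z. Yang, T. Shi, J. Zhao. Forget freely, grep later: Lossless, index-free memory for long-horizon LLM agents. arXiv:2611.25123, 2026.
- Z. Zhao, X. Guo, J. Zhang, Y. Zhang, Y. Chen. Harnessing LLMs as agents: What does it cost? arXiv:2610.02488, 2026.
- N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155, 2026.

## A More Definitions

**Protocol.** The dictionary consists of text tokens, including a newline, and the protocol tokens `[THINK]`, `[\THINK]`, `[TOOL]`, `[\TOOL]`, `[OBS]`, `[\OBS]` and `[EOS]`. The input is text ending in a newline, and the model reads it before generating.

The tokens between `[TOOL]` and the next `[\TOOL]` form a pattern. After such a command the model reads `[OBS]`, the matching lines with their newlines, and `[\OBS]`. Outside commands, text between the thinking tags is thought, other text is output, and `[EOS]` ends the run. Only text tokens are logged.

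We take the answer from the output stream, as in the theoretical framework of Malach et al. Their search experiment takes it from the last generated line. Our negative results hold under either convention.

**Transcripts.** A *segment* is the sequence of tokens generated after the input or an observation, up to and including the next `[TOOL]` or `[EOS]`. It is $\bot$ if neither token ever appears. The *transcript* of a run is
$$(s^{(0)},g_0,s^{(1)},g_1,\dots),$$
where $s^{(0)}$ is the state after the input, $s^{(j)}$ is the state after the $j$-th observation, and $g_j$ is the segment that follows $s^{(j)}$. We set $s^{(j)}=\bot$ if the $j$-th command never ends. The transcript stops at `[EOS]` or $\bot$. It determines the answer and all text added to the log, but it does not record the patterns.

Let $\nu_s$ be the distribution of the pattern when the state just after `[TOOL]` is $s$, with value $\bot$ for a command that never ends. Let $\phi_x(s,w)\in\mathcal S$ be the state reached from $s$ by reading $w$, `[\TOOL]`, `[OBS]` and the *input* lines that contain $w$. We use two facts.

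* **(A1)** The distribution of $g_j$, given the input and the transcript before it, depends only on $s^{(j)}$.
* **(A2)** Suppose the transcript so far is $H$ and ends with `[TOOL]`. It determines the current state $s$. The next entry is distributed as
$$F\big(H,w,\phi_x(s,w)\big),\qquad w\sim\nu_s,$$
for a function $F$ that does not depend on $x$. We read this expression as $\bot$ when $w=\bot$.

Fact (A2) holds because the input lines come first in the observation, and the rest of the observation is determined by $H$ and $w$.

## B Proofs

### B.1 Proof of Theorem 2.1

For a deterministic model, each $\nu_s$ is concentrated on one value $w_s$. Let $\sigma(x)$ consist of $s^{(0)}$ and the states $\phi_x(s,w_s)$ for all $s$ with $w_s\ne\bot$. By (A1), (A2) and induction, $\sigma(x)$ determines the transcript, and hence the answer. It takes at most $N^{N+1}$ values.

A finite automaton can compute $\phi_x(s,w_s)$ while reading $x$. It keeps the state that $h$ would reach on the matching lines completed so far, a tentative state that also includes the current line, and a string matcher for the fixed word $w_s$. At each newline it keeps the tentative state if the line matched, and discards it otherwise. The product of these automata with $h$ computes $\sigma(x)$.

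Finally, $\mathrm{supp}_\alpha(f(\mathcal D_n))>N^{N+1}$ for large $n$. The possible answers of $h$ then have mass less than $\alpha$ under $f(\mathcal D_n)$. ∎

### B.2 Proof of Theorem 2.2

We track costs throughout, for use in Theorem 2.4. The *cost* of a procedure is the expected number of tokens it generates. Fix $\eta>0$. Implied constants may depend on $\eta$, on $\Gamma$ and on the simulated machine.

**Probes.** Give each digit probability $\mu(d)=b^{-1-\eta}$. Divide the remaining mass $1-b^{-\eta}$ equally among the other letters of $\Gamma$, the two brackets and a stop symbol. A *probe* is a search whose pattern $q$ is generated by sampling symbols from $\mu$ until the stop symbol, which is emitted as `[\TOOL]`. For a word $w$ of letters and brackets, put
$$\pi(w)=\prod_i\mu(w_i)^{-1}.$$
Then $\Pr[q=w]=\Theta(1/\pi(w))$, and $\pi(w')\le\pi(w)$ whenever $w'$ occurs in $w$. A probe costs $O(1)$. By Wald's identity, a loop of probes that ends at the latest when $q=w$ costs $O(\pi(w))$.

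While generating $q$, the model remembers only its *shape*: whether $q=\beta q'\beta'$ with $q'\in\Gamma^*$, $\beta$ empty or $\langle$, and $\beta'$ empty or $\rangle$, and if so the values of $\beta,\beta'$.

**Tags and cells.** Every finished line ends in one of finitely many *tag* tokens. Tags occur nowhere else, so the model recognizes the open line in an observation as the one without a tag. The model never writes the tag $\mathtt{in}$, and it ignores lines with the tag $\mathtt{junk}$. All other finished lines have the form $\langle z\rangle\tau$, with $z\in\Gamma^*$ and $\tau$ a tag.

Some tags are designated as *cells*. A cell $\tau$ is *empty* if every line $\langle z\rangle\tau$ appears in the log an even number of times. It *holds* $z$ if $\langle z\rangle\tau$ appears an odd number of times and every other line with this tag appears an even number of times. Writing $\langle z\rangle\tau$ switches between these two conditions. If $\tau$ holds $z$, then for every probe $q$,
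$$q\text{ occurs in }\langle z\rangle\iff\text{an odd number of returned lines have tag }\tau.\tag{B.1}$$
The model can evaluate the right side for all cells at once, with one bit per cell.

**Visible words.** A word $W$ of the form $\langle z$ or $\langle z\rangle$ is *visible* if, after any probe $q$, the shape of $q$ and the parities in (B.1) tell the model whether $q$ is a nonempty prefix of $W$ and whether $q=W$. We need two cases.

* If a cell holds $z$, then $\langle z\rangle$ is visible. Its nonempty prefixes are the patterns that start with $\langle$ and occur in $\langle z\rangle$. Such a pattern is the whole word exactly when it ends with $\rangle$.
* If two cells hold $z$ and $z^-$, then $\langle z$ is visible. Its nonempty prefixes are those of $\langle z\rangle$ that do not end with $\rangle$. Such a pattern is the whole word exactly when it does not occur in $\langle z^-\rangle$.

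**Lemma B.1 (Spelling).** *Let $W$ be visible with $|W|\ge2$, and suppose the open line is empty. At cost $O(|W|\,\pi(W))$, the model can make the open line equal to $W$, finishing only junk lines on the way. The procedure never errs.*

*Proof.* Write $W_{\le j}$ for the prefix of $W$ of length $\min(j,|W|)$.

We first describe a *comparison*, which decides whether $W$ is a prefix of an open line whose only $\langle$ is its first symbol. Probe repeatedly. Answer No if $q$ is a nonempty prefix of $W$ and the open line is not returned. Answer Yes if $q=W$ and the open line is returned. Both answers are correct, because a pattern starting with $\langle$ occurs in the open line only as a prefix. If $W$ and the open line have a longest common prefix of length $j$, the pattern $W_{\le j+1}$ ends the loop. The comparison therefore costs $O(\pi(W_{\le j}))$.

Now repeat the following trial until it succeeds.

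1. Write $\langle y$, where $y$ is generated by emitting each letter $a\in\Gamma$ with probability $\mu(a)$ and stopping with the remaining probability.
2. Run a comparison, and fail if the answer is Yes.
3. Write one uniformly random symbol $a\in\Gamma\cup\{\rangle\}$.
4. Run a comparison, and succeed if the answer is Yes. Otherwise fail.

After a failure, finish the line with $\mathtt{junk}$. This changes no cell, so the trials are independent and identically distributed.

A trial succeeds exactly when $W$ is a prefix of $\langle ya$ but not of $\langle y$, that is, when $\langle ya=W$. This has probability $\Omega(1/\pi(W))$.

Let $J$ be the length of the longest common prefix of $\langle y$ and $W$. Step 3 lengthens the common prefix by at most one, so both comparisons cost $O(\pi(W_{\le J}))$. By the choice of $y$, we have $\Pr[J\ge j]=O(1/\pi(W_{\le j}))$. Hence a trial costs
$$O(1)+O\Big(\sum_{j=1}^{|W|}\pi(W_{\le j})\Pr[J\ge j]\Big)=O(|W|).$$
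Wald's identity completes the proof. ∎

**Registers.** A *register* is a pair of cells. It is *free* if both are empty. It *holds* $z$ if its first cell holds $z$ and its second holds $z^-$. When $z$ is the empty word, the second cell is empty instead. The state records which registers are free and which hold the empty word. Writing $\langle\rangle$ with the first tag of a free register makes it hold the empty word.

**Lemma B.2 (Register operations).** *Suppose a register $R$ holds $z$. Each of the following can be done without error at cost $O((|z|+1)\pi(z))$.*

1. *Write the line $\langle z\rangle\tau$, for a chosen tag $\tau$.*
2. *Obtain the result of $\texttt{find}(\langle z\rangle)$.*
3. *Make a free register hold $za$, for a chosen $a\in\Gamma$.*
4. *Free $R$.*
5. *Decide whether $z$ is a prefix of the word held by another register.*

*Proof.* For (1), spell $\langle z\rangle$ and append $\tau$. For (2), probe until $q=\langle z\rangle$, which is detectable because this word is visible.

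For (3), spell $\langle z$, or simply write $\langle$ if $z$ is empty. Append $a\rangle$ and the first tag of the free register. Then apply (1) with its second tag.

For (4), if $z$ is nonempty, spell $\langle z^-\rangle$ and append the second tag of $R$. This word is visible because that cell holds $z^-$. Then spell $\langle z\rangle$ and append the first tag of $R$.

For (5), the answer is yes if $z$ is empty. Otherwise probe until $q=\langle z$, and apply (B.1) to the first cell of the other register. ∎

The model can also replace $z$ by $za$ in place, by applying (3) and (4) and then exchanging the roles of the two registers in its state.

**Query machines.** A *query machine* is a deterministic Turing machine with initially blank one-way infinite work tapes, a write-only output and a write-only query tape. It has no input tape. With $z\in\Gamma^*$ on the query tape, it may ask whether a chosen one of the words $z$, $\langle z$, $z\rangle$, $\langle z\rangle$ occurs in some input line. The query tape is then erased. We assume this tape is empty when the machine halts.

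**Lemma B.3 (Simulation).** *Every query machine is simulated without error by a GSSM. If on some input the machine takes $t$ steps, uses space $S\ge2$ and asks queries with words $z_1,z_2,\dots$, then the simulation costs*
$$O\Big(t\,S^{1+\eta}\log^2S+\sum_j(|z_j|+1)^2\,\pi(z_j)\Big).$$

*Proof.* The model keeps the control state of the machine in its own state.

*Tape contents.* The address of a tape square is its position in base $b$, least significant digit first and without trailing zeros. Position $0$ has the empty address. Every address used has length $O(\log S)$ and $\pi$-value $O(S^{1+\eta})$. For each tape, one register holds the address $z$ of the head.

There is a tag $\tau_{i,a}$ for each tape $i$ and tape symbol $a$. To write $a$ on tape $i$, write the line $\langle z\rangle\tau_{i,a}$. To read, obtain the result of $\texttt{find}(\langle z\rangle)$ and remember the last tag that belongs to tape $i$. If there is none, the square is blank.

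*Head moves.* The model can read an address $z$ from left to right. It keeps the prefix $y$ read so far in a spare register. For each digit $d$, it places $yd$ in a temporary register and tests whether $yd$ is a prefix of $z$. The digit that passes is the next one, and if none passes then $y=z$.

Adding or subtracting $1$ takes one such pass, with a carry bit and one digit of lookahead to drop a trailing zero. The digits of the result are appended to a further register, which then becomes the head register. The registers no longer needed are freed. This uses $O(\log S)$ register operations, each of cost $O(S^{1+\eta}\log S)$.

*Queries.* Two registers hold the query word $z$ and the word ${}^-z$. Both start with the empty word, and each new letter is appended to both, except that the first letter is not appended to the second. Suppose the machine asks about $\beta z\beta'$, where $\beta,\beta'$ are the optional brackets. If $z$ is empty, the model searches for $\beta\beta'$ directly. Otherwise it has cells holding $z$, $z^-$ and ${}^-z$. It probes until $q$ has the shape $\beta q'\beta'$, occurs in $\langle z\rangle$, and occurs in neither $\langle z^-\rangle$ nor $\langle{}^-z\rangle$.

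The pattern $\beta z\beta'$ passes this test, since it has too many letters to occur in the two shorter words. No other pattern passes. Indeed, an occurrence of $q$ in $\langle z\rangle$ that misses the last letter of $z$ lies within $\langle z^-$ or within $\rangle$, so $q$ occurs in $\langle z^-\rangle$. The first letter is handled symmetrically. An occurrence of a passing pattern thus covers both end letters of $z$, which forces $q'=z$.

The answer to the query is whether this final probe returned a line tagged $\mathtt{in}$. Building the two registers, probing and resetting them cost $O((|z|+1)^2\pi(z))$ in total.

*Outputs.* The model emits the letter as an output token and finishes that line with $\mathtt{junk}$.

The program uses a fixed number of tags and finitely many variables of finite range, and it has no recursion. Each random choice is the choice of an emitted token, with the end of $y$ in Lemma B.1 emitted as `[\THINK]`. The program is therefore a GSSM. It stays in its initial state while the input is first read. ∎

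It remains to recover the input through short queries. For $x\in\Gamma^n$ and $0\le i\le n$, let $v_i$ be the longest suffix of $x_1\cdots x_i$ that occurs at two different positions in $\langle x\rangle$. It may be empty. Put $\ell_i=|v_i|$.

**Lemma B.4 (Reading the input).** *A query machine can copy $x$ to a work tape in $O(\sum_i(\ell_i+1)^2)$ steps and space $n+O(1)$, using queries that satisfy*
$$\sum_j(|z_j|+1)^2\pi(z_j)=O\Big(\sum_{i=0}^n(\ell_i+1)^3\pi(v_i)\Big).$$

*Proof.* Suppose $\langle x_1\cdots x_i$ is on the tape. Consider its suffixes $v$ in order of increasing length. For each $v$, ask for every $a\in\Gamma\cup\{\rangle\}$ whether $va$ occurs in the input. The true next symbol always receives a positive answer. As soon as exactly one symbol does, append it to the tape, and stop altogether if it is $\rangle$.

If two symbols receive positive answers, then $v$ occurs at two positions, so it contains no bracket and $|v|\le\ell_i$. The round therefore ends with $|v|\le\ell_i+1$. It makes $O(\ell_i+1)$ queries, each taking $O(\ell_i+1)$ steps. Each query word occurs in a word formed from $v_i$ and two more symbols, so its $\pi$-value is $O(\pi(v_i))$. ∎

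**Proof of part 1.** Let the query machine recover $x$ by Lemma B.4, compute $f(x)$ and print it. Its simulation in Lemma B.3 never errs and has finite cost, so it halts almost surely with answer $f(x)$.

Now change the output distributions while keeping their supports. The possible trajectories are the same, so every halting run is still correct. There are finitely many states, so every allowed token has probability at least some $p>0$. Each random word is then almost surely finite. Each probing loop is ended by one particular pattern, and each spelling loop by one particular pair $(y,a)$. Within a given loop, that choice has probability bounded below in every round. All loops therefore end almost surely.

**Proof of part 2.** We follow the table-learning argument of Malach et al. By the standard tape reduction, assume the query machine has one work tape over a fixed alphabet. The dictionary of the GSSM then does not depend on $f$. Name the machine's states by digit strings, with a fixed name for the initial state. The machine is a table with some finite number $M$ of entries, each mapping a state, a scanned symbol and the latest query answer to an action.

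Modify the simulation so that, before executing an entry $e$, it writes the line $\langle\mathrm{code}(e)\rangle\mathtt{rule}$, using a fixed encoding and a new tag. These lines affect none of the procedures above. Let $\mathcal P_n$ be the distribution of inputs and trajectories of this model for $x\sim\mathcal D_n$.

The learner collects the entries that appear in $\mathtt{rule}$ lines. It returns the GSSM of Lemma B.3 for the collected table, halting if it needs a missing entry. This GSSM is correct on every input whose run uses only collected entries.

Let $p_n(e)$ be the probability that $e$ is used on $x\sim\mathcal D_n$. Call $e$ *frequent* if $p_{n(e)}(e)>\epsilon/M$ for some $n(e)$. Choose $n_0$ at least as large as all these $n(e)$, and draw $\lceil(M/\epsilon)\ln(M/\delta)\rceil$ samples from each of $\mathcal P_1,\dots,\mathcal P_{n_0}$. Each frequent entry is missed with probability at most $\delta/M$. With probability at least $1-\delta$ none is missed, and then for every $n$,
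$$\mathrm{err}_n(h)\le\sum_{e\text{ not frequent}}p_n(e)\le\epsilon.\qquad∎$$

### B.3 Proof of Theorem 2.3

We start with a standard bound for the add-one estimator.

**Lemma B.5.** *Let $P$ be a distribution on $N+1$ points. Let $k_a$ count the appearances of $a$ among $k$ independent samples from $P$, and put $\widehat P(a)=(k_a+1)/(k+N+1)$. Then $\mathbb E\,\mathrm{KL}(P\|\widehat P)\le N/k$.*

*Proof.* For $B\sim\mathrm{Bin}(k,p)$ with $p>0$,
$$\mathbb E\frac1{B+1}=\frac{1-(1-p)^{k+1}}{(k+1)p}\le\frac1{(k+1)p}.$$
Thus $\mathbb E[P(a)/\widehat P(a)]\le1+N/(k+1)$ whenever $P(a)>0$. Jensen's inequality gives $\mathbb E\ln(P(a)/\widehat P(a))\le N/k$. Now average over $a\sim P$. ∎

**Lemma B.6.** *For every GSSM there are $C_1>0$ and $\rho,\gamma\in(0,1)$ such that, for every state $s$:*

1. *$\Pr_{w\sim\nu_s}[w\ne\bot,\ |w|\ge\ell]\le C_1\rho^\ell$ for all $\ell$.*
2. *The expected number of distinct patterns among $k$ independent samples from $\nu_s$ is $O(k^{1-\gamma})$.*

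*Proof.* Let $p$ be the smallest positive token probability. Call a state *live* if a command continued from it ends with positive probability. From a live state, a shortest such continuation has at most $N$ tokens, so the command ends within $N$ tokens with probability at least $p^N$. A command that ends visits only live states. It therefore ends with a pattern of length at least $jN$ with probability at most $(1-p^N)^j$, which gives (1).

There are at most $|\Sigma|^\ell$ patterns of length less than $\ell$. The expectation in (2) is thus at most $|\Sigma|^\ell+kC_1\rho^\ell$. Take $\ell=\lfloor\frac12\log_{|\Sigma|}k\rfloor$. ∎

**The information bound.** Let $Z$ be the transcript, cut off after $g_T$, and let $P_x$ be its distribution on input $x$. The variable $Z$ takes countably many values and determines $Y$, so it suffices to bound $I(x;Z)$.

Fix $k\ge1$. For every state $s$, draw $w_{s,1},\dots,w_{s,k}\sim\nu_s$, independently of each other, of $x$ and of the run. Call this collection $\omega$. Let $d(\omega)$ be the number of distinct pairs $(s,w_{s,i})$ with $w_{s,i}\neq\bot$.

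A *sketch* $\sigma$ consists of a starting state and a state $\sigma(s,w)$ for each of these pairs. There are $N^{1+d(\omega)}$ sketches. The sketch of an input $x$, denoted $\sigma_x$, consists of $s^{(0)}$ and the values $\phi_x(s,w)$.

For each sketch, define a distribution $Q_{\omega,\sigma}$ on cut-off transcripts. Begin with the starting state of $\sigma$, and generate segments by the true rule (A1). After a history $H$ that opens a command in state $s$, choose the next entry $a\in\mathcal S\cup\{\bot\}$ with probability
$$\frac{1+\#\{i:\ F(H,w_{s,i},\sigma(s,w_{s,i}))=a\}}{k+N+1}.$$

Fix $x$ and $H$, and take $\sigma=\sigma_x$. By (A2), the $k$ values counted in the numerator are independent samples, over the choice of $\omega$, from the true conditional distribution of the next entry. Lemma B.5 bounds the expected divergence at this step by $N/k$.

In the chain rule for $\mathrm{KL}(P_x\|Q_{\omega,\sigma_x})$, histories are drawn from $P_x$, which does not depend on $\omega$. We may therefore average over $\omega$ for each history separately. The starting state and the segments contribute nothing, and there are at most $T$ searches. Hence
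$$\mathbb E_\omega\,\mathrm{KL}(P_x\|Q_{\omega,\sigma_x})\le NT/k.$$

Let $Q_\omega$ be the uniform mixture of $Q_{\omega,\sigma}$ over all sketches. It does not depend on $x$, and $Q_\omega\ge N^{-1-d(\omega)}Q_{\omega,\sigma_x}$ pointwise. For every $\omega$,
$$I(x;Z)\le\mathbb E_x\mathrm{KL}(P_x\|Q_\omega)\le(1+d(\omega))\ln N+\mathbb E_x\mathrm{KL}(P_x\|Q_{\omega,\sigma_x}).$$
Averaging over $\omega$ gives
$$I(x;Z)\le\big(1+\mathbb E\,d(\omega)\big)\ln N+NT/k.\tag{B.2}$$

We always have $d(\omega)\le Nk$. With $k=\lceil\sqrt T\rceil\le2\sqrt T$ and $N\ge2$, the right side of (B.2) is at most $4N\ln N\sqrt T$.

By Lemma B.6, we also have $\mathbb E\,d(\omega)=O(k^{1-\gamma})$. With $k=\lceil T^{1/(2-\gamma)}\rceil$, the right side is $O(T^{(1-\gamma)/(2-\gamma)})$. This is the second bound, with $c=\gamma/(1-\gamma)$. The constants depend only on $h$.

**The success probability.** Let $M=\mathrm{supp}_\alpha(f(\mathcal D))$, and let $B$ be a set of $M-1$ most likely values of $f(x)$. Then $B$ has mass less than $\alpha$, and each value outside $B$ has probability at most $1/M$.

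Consider the event that $Y=f(x)$ and $f(x)\notin B$. Its probability under the joint distribution of $(x,Y)$ is some $p\ge\Pr[Y=f(x)]-\alpha$. Under the product of the marginals, its probability is at most $1/M$. The data-processing inequality, applied to the indicator of this event, gives $I(x;Y)\ge p\ln M-\ln2$. Rearranging proves the claim. ∎

### B.4 Proof of Theorem 2.4

Use the model from Theorem 2.2(1) with $\eta=\epsilon/4$. We bound the repeat lengths $\ell_i$ of Lemma B.4.

Suppose $\ell_i\ge\ell\ge1$. Then for one of at most $n$ shifts $d\ne0$, we have $x_j=x_{j+d}$ for all $i-\ell<j\le i$. At least $\ell-2K$ of these equations involve only random positions. For fixed $d$, the pairs $\{j,j+d\}$ are the edges of a forest, so these equations hold independently, each with probability $1/b$. Hence
$$\Pr[\ell_i\ge\ell]\le n\,b^{2K-\ell},$$
and this also holds for $\ell=0$.

Let $G$ be the event that $\ell_i\le3\log_bn$ for all $i$. A union bound gives $\Pr[G]=1-O(1/n)$. The word $v_i$ contains at most $K$ non-digits, so on $G$,
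$$\pi(v_i)=O\big(b^{(1+\eta)\ell_i}\big)=O\big(n^{3\eta}\,b^{\ell_i}\big).$$
Moreover,
$$\mathbb E\big[b^{\ell_i}\mathbf 1_G\big]\le\sum_{0\le\ell\le3\log_bn}b^\ell\Pr[\ell_i\ge\ell]=O(n\log n).$$

On $G$, the query machine takes $O(t+n\log^2n)$ steps and uses space $O(S)$. Let $V$ be the number of tokens generated by the GSSM. Lemmas B.3 and B.4 give
$$\mathbb E[V\mathbf 1_G]=O\Big((t+n\log^2n)\,S^{1+\eta}\log^2S+n^{2+3\eta}\log^4n\Big)=o\big(tS^{1+\epsilon}\big),$$
where we used $t\ge S\ge n$. Markov's inequality now gives $\Pr[V>tS^{1+\epsilon}]=o(1)$. ∎

### B.5 Proofs for Section 3

**Proof of Corollary 3.1.** Take $b=10$. All three functions are computable in time and space $n^{1+o(1)}$ on a multitape Turing machine. For multiplication this follows from the $O(n\log n\log\log n)$ algorithm of Schönhage & Strassen (1971). The inputs are random digit strings of length $\Theta(n)$, conditioned on at most two leading digits being nonzero. This event has constant probability, so Theorem 2.4, applied with $\epsilon/2$, gives part 1.

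For part 2, fix the second operand, if there is one. The answer then determines the first operand, so every answer has probability at most $10^{1-n}$. With $\alpha=1/n$ we get $\mathrm{supp}_\alpha(f(\mathcal D_n))\ge10^{n-1}/n$. Let $c_0$ be the exponent constant of Theorem 2.3. The probability of success within $T$ searches is at most
$$\frac1n+O\Big(\frac{T^{1/(2+c_0)}}n\Big),$$
which tends to $0$ for $T\le n^{2+c_0/2}$. ∎

**Proof of Proposition 3.2.** Let $n\ge N$. Under repeated reading of $0$, every state enters a cycle within $N$ steps, and the length of that cycle divides $N!$. The words $0^n$ and $0^{n+N!}$ therefore act identically on $\mathcal S$. Also, a pattern of length at most $n$ occurs in one of the two input lines exactly when it occurs in the other. The two inputs thus have the same $s^{(0)}$, and the same $\phi_x(s,w)$ whenever $|w|\le n$.

By (A1) and (A2), the two runs can be coupled so that their transcripts agree until a pattern of length greater than $n$ is completed. By Lemma B.6, this happens within $T$ searches with probability at most $TC_1\rho^n$. The two correct answers differ, so the transcripts must differ with probability at least $1/3$. Hence $T\ge\rho^{-n}/(3C_1)$. ∎

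**Proof of Corollary 3.3.** Consider instances that start with `v0=True` and then define each of `v1`, …, `vm` as either `v0` or `not v0`. There are $2^m$ such beginnings. For large $m$, two of them lead the automaton of Theorem 2.1 to the same state. Choose a variable `vj` on which they differ, and end both with the line `out=vj`. The deterministic model gives the same result on both instances, so it fails on one.

For the positive claim, a query machine can list the input lines by depth-first search on their prefixes. The query $\langle z$ tests whether $z$ is a prefix of a line, and $\langle z\rangle$ tests whether it is a whole line. The set of lines determines the circuit, which the machine then evaluates. If names have length $O(\log n)$, this takes polynomially many steps, and every query word has length $O(\log n)$ and hence polynomial $\pi$-value. Lemma B.3 completes the proof. ∎
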